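\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sy}{\mathfrak{S}}
\newcommand{\Al}{\mathfrak{A}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\done}{\hfill{$\#$}}

\begin{document}

\title{Galois Groups and Degree Barriers for Locally D-optimal Designs under Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound from below the degree of the polynomial equations that an analytic formula for a D-optimal design has to solve, even when radicals, exponentials and indefinite integrals are freely available. For unrestricted weights, we prove that every minimally connected support with $d\geq 3$ parameters has a full symmetric Galois group. Its degree is at least $2d-2$, with equality only for the $2\times(d-1)$ main-effects layout. We then treat the design as a function of the regression coefficients under the logit, probit, complementary log-log and Poisson models, and determine all hierarchical models on full factorials that have an analytic solution throughout the parameter space. A main-effects model with $k\geq 3$ factors, either all two-level or all continuous on bounded intervals, needs degree at least $2k$ on an open set of coefficients. For two-level factors and the three binary links, the degree needed grows exponentially with $k$.
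\end{abstract}

\section{Introduction}

In a generalized linear model (McCullagh and Nelder, 1989), the mean response at a design point with regression vector $x_i\in\R^d$ is determined by $\eta_i=x_i'\beta$. One observation there carries information $w_ix_ix_i'$, where $w_i=\nu(\eta_i)$ and $\nu$ depends on the link and on the response distribution. Given a design matrix $X$ with rows $x_1',\ldots,x_n'$ and an assumed $\beta$ (Chernoff, 1953), a locally D-optimal allocation is a probability vector ${\bf p}$ that maximizes $|\sum_i p_iw_ix_ix_i'|$.

Much effort has gone into writing ${\bf p}$ explicitly. Yang, Mandal and Majumdar (2012) did so for special weights in the $2^2$ main-effects model. Tong, Volkmer and Yang (2014) finished that model by solving a quartic. They also reduced $n\times(n-1)$ design matrices to one equation in one unknown, and expected the degrees produced by elimination to become unmanageable for many factors. For several continuous factors, optimal designs have been characterized under side conditions, such as large slopes in Poisson regression (Russell, Woods, Lewis and Eccleston, 2009) or one unbounded factor in binary regression (Yang, Zhang and Huang, 2011).

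The degrees have been studied in algebraic statistics. On a fixed support, the optimality equations are the likelihood equations of a Gaussian linear concentration model (Sturmfels and Uhler, 2010), a connection used for paired comparisons by R\"ottger, Kahle and Schwabe (2022). Cox, Misra and Semnani (2024) found the degree $2^{n-1}-n$ for a cycle, which is the $n\times(n-1)$ case. Am\'endola, Coons, Grosdos and R\"ottger (2026) obtained an equation of degree $2m$ for the graph $K_{2,m}$, which is the $2\times m$ layout.

A large degree does not rule out a formula, for two reasons. First, the equation may break into a chain of smaller ones. This is decided by its Galois group (Bajaj, 1988; Duff, 2025). Second, the $n$ weights depend on only $d$ coefficients, and the equation may simplify along that family. This does happen for the Gamma model (Remark~\ref{rem:gamma}). We address both issues. Our negative results hold on nonempty open sets of weights or coefficients, and simple formulas may still be valid elsewhere.

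Section~\ref{sec:setup} defines the degree needed by a design problem, and Section~\ref{sec:layout} solves the $2\times m$ layout. Section~\ref{sec:general} finds the Galois group of every minimally connected support and derives a sharp lower bound for general design matrices. Section~\ref{sec:links} obtains bounds in terms of $\beta$ and classifies the hierarchical factorial models. Section~\ref{sec:cont} covers continuous factors, and Section~\ref{sec:appl} discusses consequences. The longer proofs are in the Appendix.

\section{Analytic Solutions and Their Degree}\label{sec:setup}

Let $X$ have rank $d$ and no zero row. Put $v_i=1/w_i$, $t_i=d\,p_iw_i$, $M(t)=\sum_i t_ix_ix_i'$ and $f(t)=|M(t)|$. By the equivalence theorem (Kiefer and Wolfowitz, 1960), a vector $t\geq0$ with support $S$ comes from a D-optimal allocation if and only if $f(t)>0$ and
\begin{equation}\label{kkt}
x_i'M(t)^{-1}x_i=v_i\quad(i\in S),\qquad x_i'M(t)^{-1}x_i\leq v_i\quad(i\notin S).
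\end{equation}
These conditions imply $\sum_i t_iv_i=d$, so the $p_i$ add up to one. Multiplying $x_i$ by $c\neq0$ only replaces $(t_i,v_i)$ by $(t_i/c^2,c^2v_i)$, and we rescale rows when convenient.

For a list $E$ of rows, we define $M$ and $f$ on $\spn E$ and write
\[
v_i(t)=x_i'M(t)^{-1}x_i=\partial\log f/\partial t_i .
\]
Call $E$ {\it free} if the matrices $x_ix_i'$ are linearly independent. For $t>0$, the matrix $-(\partial v_i/\partial t_j)$ is their Gram matrix for the inner product
\begin{equation}\label{inner}
\langle U,V\rangle={\rm tr}(M^{-1}UM^{-1}V).
\end{equation}
If $E$ is free, this matrix is nonsingular, so $\C(t)$ is a finite extension of $\C(v(t))$. We denote its degree by $N(E)$ and the Galois group of its normal closure by $G(E)$. The symmetric and alternating groups are written $\Sy_N$ and $\Al_N$.

A weight vector, or a value of $\beta$, is {\it regular} if (\ref{kkt}) has a solution $t\geq 0$ with a free support $S$ and with strict inequalities off $S$. Every free spanning set occurs as such a support: choose $t_S>0$ and make the other $v_i$ large. The optimal $M$ is always unique. Hence, near a regular point, the optimal allocation is unique, has support $S$ and is analytic.

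We allow a large class of formulas, following Khovanskii (2014). The variables are either ${\bf w}$ or $\beta$. Let $K_0$ be the field of all functions meromorphic on the whole complex space of these variables. We call ${\bf p}$ {\it $r$-solvable} at a point if its components lie in a finite tower $K_0\subset K_1\subset\cdots$ of fields of meromorphic germs at that point, where $K_{j+1}=K_j(g)$ and one of the following holds:
\begin{itemize}
\item[(a)] all partial derivatives of $g$ lie in $K_j$;
\item[(b)] all partial derivatives of $\log g$ lie in $K_j$;
\item[(c)] $g$ is algebraic of degree at most $r$ over $K_j$.
\end{itemize}
Steps (a) and (b) already give radicals of any order, exponentials, logarithms, trigonometric functions and the normal distribution function, nested arbitrarily. A design problem {\it needs degree $N$} if there is a nonempty open set of regular points at none of which ${\bf p}$ is $(N-1)$-solvable.

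A complex solution of the equations in (\ref{kkt}) is {\it nondegenerate} if $f\neq0$ and $(\partial v_i/\partial t_j)_{i,j\in S}$ is nonsingular. A problem has {\it $\Al_N$ monodromy} at a regular point if there are $N$ distinct solutions at that point, including the optimal one, and finitely many complex loops based there, with the following property. Along each loop the $N$ solutions continue as nondegenerate solutions and are permuted, and these permutations generate a group containing $\Al_N$. By the implicit function theorem and compactness, this property is {\it stable}: it survives a small uniform perturbation of the closed curves traced by $v$, provided that they keep a common real base point.

\begin{lemma}\label{lem:tower}
A problem with $\Al_N$ monodromy at a regular point, $N\geq5$, needs degree $N$. The open set may be taken to be a neighborhood of that point.
\end{lemma}

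\begin{lemma}\label{lem:log}
Suppose that each $v_i$, $i\in S$, is a constant multiple of one of the variables $a_1,\ldots,a_m$, which range over an open set of regular points with support $S$. If the optimal solution has degree $N$ and Galois group $\Sy_N$ over $\C(a)$, then at a general point of this set there is $\Al_N$ monodromy in the variables $\log a_j$.
\end{lemma}

\section{Analytic D-optimal Allocation under $2\times m$ Main-effects Model}\label{sec:layout}

Two nonproportional rows $x_1,x_2$ of $E$ form a {\it series pair} if the list $R$ of remaining rows spans a hyperplane of $\spn E$ that contains neither of them. Rescale the pair so that $y=x_1+x_2$ lies in this hyperplane. The {\it reduction} of $E$ is $\tilde E=R\cup\{y\}$, with determinant $\tilde f$. Give $y$ the variable $\tau=t_1t_2/(t_1+t_2)$, as for conductances in series, and put
\[
\rho=\frac{\partial\log\tilde f}{\partial\tau},\qquad \theta=\rho\tau,\qquad D=v_1-v_2,\qquad \sigma=2(v_1+v_2).
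\]

\begin{lemma}\label{lem:series}
The functions $v_i$, $i\in R$, are the same for $E$ and $\tilde E$. Moreover $t_1=2\theta/(\rho+D)$, $t_2=2\theta/(\rho-D)$, and
\begin{equation}\label{line}
\sigma=A+D^2B,\qquad A=\frac{\rho(\theta+1)}{\theta},\qquad B=\frac{\theta-1}{\rho\theta}.
\end{equation}
In particular $\C(t)=\tilde K(D)$, where $D$ is transcendental over $\tilde K=\C(t_R,\tau)$.
\end{lemma}

The $2\times m$ layout compares two treatments in $m\geq2$ strata without interaction. Its rows are $(e_j',\pm1)$, where $e_j$ is the $j$th unit vector of $\R^m$, so $d=m+1$. Write $v_j^\pm$ for the two reciprocal weights in stratum $j$, and define $D_j=v_j^+-v_j^-$, $\sigma_j=2(v_j^++v_j^-)$ and
\[
a_j=\Big(\sqrt{v_j^+}+\sqrt{v_j^-}\Big)^2,\qquad b_j=\Big(\sqrt{v_j^+}-\sqrt{v_j^-}\Big)^2 .
\]
Let $h(\rho)=\prod_j(\rho-a_j)(\rho-b_j)=\prod_j(\rho^2-\sigma_j\rho+D_j^2)$.

\begin{theorem}\label{thm:layout}
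If the D-optimal allocation of the $2\times m$ layout uses all $2m$ points, then
\[
p_j^\pm=\frac{2v_j^\pm(\rho\mp D_j)}{d\,(\sigma_j\rho-\rho^2-D_j^2)},
\]
where $\rho$ is a root of the polynomial of degree $2m$
\begin{equation}\label{poly}
P(\rho)=h(\rho)\Big[\sum_{j=1}^m\Big(\frac{\rho}{\rho-a_j}+\frac{\rho}{\rho-b_j}\Big)-(m-1)\Big].
\end{equation}
\end{theorem}

To see this, reduce the $m$ strata in turn. What remains is $m$ copies of one row, so $\rho=1/\sum_j\tau_j$ and $\sum_j\theta_j=1$. By (\ref{line}),
\[
\theta_j=\frac{\rho^2-D_j^2}{\sigma_j\rho-\rho^2-D_j^2}=1-\frac{\rho}{\rho-a_j}-\frac{\rho}{\rho-b_j},
\]
where the numerator is positive because $t_j^\pm>0$. Both formulas follow.

For other supports, a stratum with one support point receives $1/d$, and the same formulas apply to the strata with two. (If only one stratum has two, the design is uniform on $d$ points.) Conditions (\ref{kkt}) select the support and the root. Thus degree $2m$ suffices for all weights.

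\section{General Design Matrices with Unrestricted Weights}\label{sec:general}

A list of rows is {\it connected} if it cannot be split into two nonempty parts whose spans meet only in $0$. In design terms, it does not consist of two experiments with separate parameters. It is {\it minimally connected} if, in addition, deleting any one row destroys connectedness. Examples are the $2\times m$ layouts and the {\it circuits} with at least three rows, a circuit being a minimal linearly dependent list. Every minimally $2$-connected graph gives another example, with a row $e_i-e_j$ for each edge. Minimally connected lists of rank at least two are free (Lemma~\ref{lem:matroid}).

\begin{theorem}\label{thm:galois}
Let $E$ be minimally connected of rank $d\geq3$. Then
\[
G(E)=\Sy_{N(E)}\qquad\mbox{and}\qquad N(E)\geq 2d-2 .
\]
Equality holds if and only if $E$ is the $2\times(d-1)$ layout, up to rescaling of rows and linear reparametrization.
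\end{theorem}

The idea of the proof is to read (\ref{line}) geometrically. When the $v_i$, $i\in R$, are held fixed, the point $(A,B)$ moves on a plane curve. The two weights of the series pair then cut this curve by an arbitrary line. We show that the curve is irreducible and that a general point on it determines the solution.

\begin{theorem}\label{thm:free}
If $X$ contains a connected list of rows of rank $d_0\geq4$, then its D-optimal allocation, as a function of ${\bf w}$, needs degree $2d_0-2$. The bound is best possible for every $d_0$.
\end{theorem}

Indeed, deleting rows while connectedness persists gives a minimally connected $E$ of rank $d_0$. Add rows that form a basis modulo $\spn E$. The result is a free spanning set, on which the added rows have $t_i=w_i$ and the equations for $E$ are unchanged. Theorem~\ref{thm:galois} and Lemmas~\ref{lem:tower} and~\ref{lem:log} show that degree $N(E)$ is needed. Sharpness follows from Section~\ref{sec:layout}.

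\section{Designs as Functions of the Regression Coefficients}\label{sec:links}

From now on $w_i=\nu(x_i'\beta)$, the rows of $X$ are distinct, and the model contains an intercept. We call $\nu$ {\it standard} if it is meromorphic on $\C$, finite and positive on $\R$, and there are real sequences $\eta^{(j)}$ and $\omega_j\neq0$ such that
\begin{equation}\label{tail}
\nu(\eta^{(j)}+y/\omega_j)/\nu(\eta^{(j)})\longrightarrow e^y\quad\mbox{uniformly on compact subsets of }\C .
\end{equation}
The Poisson model $\nu=e^\eta$, the logit model $\nu=e^\eta/(1+e^\eta)^2$ and the complementary log-log model $\nu=e^{2\eta}/(\exp(e^\eta)-1)$ are standard, with $\eta^{(j)}=-j$ and $\omega_j=1$. The probit model $\nu=\phi^2/[\Phi(1-\Phi)]$ is standard with $\eta^{(j)}=-j$ and $\omega_j=j$, because $\Phi(z)\sim-\phi(z)/z$ in a sector around the negative real axis.

\begin{theorem}\label{thm:beta}
Let $\nu$ be standard, and regard the D-optimal allocation as a function of $\beta$.
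\begin{itemize}
\item[(i)] Take any model with an intercept and $m\geq3$ parameters on a finite set of settings. Cross it with a qualitative factor that has at least two levels and enters additively. The resulting problem needs degree $2m$. In particular, the $2^k$ main-effects model needs degree $2k$ for $k\geq3$.
\item[(ii)] If $X$ is $n\times(n-1)$ with $n\geq7$, and any $n-1$ rows are independent, the problem needs degree $2^{n-3}-n+2$.
\item[(iii)] Under the logit, probit or complementary log-log link, the $2^k$ main-effects model with $k\geq10$ needs degree $2^{n-3}-n+2$, where $n=2\lfloor k/2\rfloor-2$.
\end{itemize}
\end{theorem}

Part (i) is sharp for the $2\times m$ layout. We do not claim that the bounds in (ii) and (iii) are sharp.

\begin{remark}\label{rem:gamma}{\rm
Theorem~\ref{thm:beta} does not follow from Theorem~\ref{thm:free}, and some condition on $\nu$ is necessary. For the Gamma model with reciprocal link, $\sqrt v$ is proportional to $|\eta|$, and $\eta$ has constant sign. All $b_j$ in (\ref{poly}) then coincide, and the equation drops to degree $m+1$. The $2\times3$ layout is therefore solved by a quartic for Gamma responses, although it needs degree $6$ for Poisson or logit responses.
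}\end{remark}

A {\it hierarchical model} on a full factorial with qualitative factors is given by a family $\Delta$ of sets of factors that contains all singletons and is closed under taking subsets. The predictor $\eta$ is an arbitrary sum of functions, each depending on the factors in one member of $\Delta$. A {\it minimal omitted interaction} is a minimal set not in $\Delta$.

\begin{theorem}\label{thm:hier}
Let $\nu$ be standard, and consider a hierarchical model on a full factorial with any numbers of levels, each at least two. Suppose that the model is saturated, or that its only minimal omitted interaction is a pair of two-level factors. Then the D-optimal allocation is given piecewise by radicals in the $\nu(x_i'\beta)$, for all $\beta$. Every other hierarchical model needs degree $6$ as a function of $\beta$.
\end{theorem}

\section{From Discrete to Continuous Factors}\label{sec:cont}

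One might hope that the obstruction disappears when the design points are free to move. It persists, because the optimal design can stay on the vertices of the region.

\begin{theorem}\label{thm:box}
Let $\nu$ be standard, and consider the main-effects model with $k\geq3$ continuous factors, each ranging over a compact interval of positive length. There is a nonempty open set of $\beta$ on which the D-optimal design over the whole box is unique, is supported on $2k$ fixed vertices, and has proportions that are nowhere $(2k-1)$-solvable.
\end{theorem}

\section{Applications and Scope}\label{sec:appl}

By Theorem~\ref{thm:hier}, the quartic of Tong, Volkmer and Yang (2014) already solves every unsaturated hierarchical model that can be solved for all $\beta$ by radicals and quadratures. Their second method covers the $2^k$ model with only the highest interaction omitted, but leaves one equation to be solved numerically. Theorem~\ref{thm:beta}(ii) shows that this step cannot be replaced by such a formula. It needs degree $26$ for $k=3$ and degree $8178$ for $k=4$.

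The obstruction also appears for individual weight vectors.

\begin{example}{\rm
In the $2\times3$ layout, take $(v_j^+,v_j^-)=(1,1),(1,2),(2,3)$. Then
\[
P(\rho)=4\rho\,(\rho^5-15\rho^4+63\rho^3-66\rho^2+1).
\]
The root $\rho\approx1.5607$ gives the optimal allocation
\[
{\bf p}\approx(0.2050,\ 0.2050,\ 0.2160,\ 0.0946,\ 0.2104,\ 0.0691).
\]
The quintic has no rational root, and modulo $3$ it is a linear factor times an irreducible quartic. Hence it is irreducible and its group contains a $4$-cycle. Modulo $2$ it equals $(\rho+1)^2(\rho^3+\rho^2+1)$, so by Hensel's lemma the order of the group is divisible by $3$. The group is therefore $\Sy_5$, and the number $p_1^+=1/(8-2\rho)$ cannot be written in radicals.
}\end{example}

Two questions are left open. We have not determined $G(E)$ for an arbitrary free support. Also, our classification in terms of $\beta$ covers hierarchical models and not all design matrices.

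\appendix
\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lem:tower} and~\ref{lem:log}}

Let $\mathcal G$ be the class of finite groups whose nonabelian composition factors have order at most $(N-1)!$. It is closed under subgroups, quotients and extensions, and it does not contain $\Al_N$.

By nondegeneracy, the optimal $t$ is algebraic over $K_0$. Let $G$ be the Galois group of the normal closure of $K_0(t)$. It is the same at all points of a small connected neighborhood of the regular point. Continuation along the given loops induces $K_0$-automorphisms of the field generated by the $N$ solutions. Hence these solutions are conjugate, and $\Al_N$ is a quotient of a subgroup of $G$. Thus $G\notin\mathcal G$. The smallest normal subgroup $H$ with $G/H\in\mathcal G$ is therefore nontrivial, and $H$ has no nontrivial quotient in $\mathcal G$.

Suppose that ${\bf p}$, and hence $t$, is $(N-1)$-solvable. Let $G_j\subset G$ be the Galois group over $K_j$. Each $K_j$ is closed under differentiation and has constants $\C$. A transcendental step does not change $G_j$. Now let $g$ be algebraic of degree $q$ over $K_j$.
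\begin{itemize}
\item In case (a), $g-{\rm Tr}(g)/q$ is constant, so $g\in K_j$.
\item In case (b), $g^q/{\rm Norm}(g)$ is constant, so the step is cyclic.
\item In case (c), $[G_j:G_{j+1}]\leq N-1$.
\end{itemize}
In every case $G_j$ acts on $G_j/G_{j+1}$ through a group in $\mathcal G$, so $H\subset G_j$ implies $H\subset G_{j+1}$. It follows that $H$ fixes $t$. Being normal, it fixes all conjugates of $t$, which contradicts $H\neq1$. This proves Lemma~\ref{lem:tower}.

In Lemma~\ref{lem:log}, the $N$ conjugates are distinct nondegenerate solutions off a hypersurface in $(\C^*)^m$. Their monodromy group equals the Galois group $\Sy_N$ (Harris, 1979). Commutators of loops induce permutations that generate $\Al_N$. They have winding number zero around each $a_j=0$, so they are closed in the variables $\log a_j$. \done

\subsection{Proof of Lemma~\ref{lem:series}}

Use a basis of $\spn R$ followed by $x_1$, and write $x_2=y-x_1$. The last diagonal entry of $M$ is $t_1+t_2$, and its Schur complement is $\sum_{i\in R}t_ix_ix_i'+\tau yy'$. Thus $f=(t_1+t_2)\tilde f$ up to a constant, which proves the first assertion. With $\lambda=t_2/(t_1+t_2)$, we have $t_1=\tau/\lambda$, $t_2=\tau/(1-\lambda)$ and
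\[
v_1=\frac{\lambda(1-\lambda)}{\tau}+\rho\lambda^2,\qquad v_2=\frac{\lambda(1-\lambda)}{\tau}+\rho(1-\lambda)^2 .
\]
Subtracting gives $\lambda=(\rho+D)/(2\rho)$. Adding then gives (\ref{line}). \done

\subsection{Proof of Theorem~\ref{thm:galois}}

The proof uses three lemmas. The first describes the curve attached to a series pair. We need the uniform position theorem: over an algebraically closed field of characteristic zero, the intersection points of an irreducible plane curve with a generic line have full symmetric Galois group (Arbarello, Cornalba, Griffiths and Harris, 1985, Chapter~III, \S1).

\begin{lemma}\label{lem:curve}
Let $E$ have a series pair whose reduction $\tilde E$ is free. Then $E$ is free, and the following hold.
\begin{itemize}
\item[(i)] $N(E)\geq N(R)+N(\tilde E)$. The inequality is strict if two rows of $R$ are proportional modulo $y$.
\item[(ii)] If $\Bbbk=\C(v_i:i\in R)$ is algebraically closed in $\C(t)$, then $G(E)=\Sy_{N(E)}$.
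\end{itemize}
\end{lemma}

{\it Proof.} Multiply a linear relation among the $x_ix_i'$ by a nonzero vector of $\spn E$ orthogonal to $R$. This shows that the coefficients of $x_1$ and $x_2$ vanish, so $E$ is free.

The field $\tilde K$ is a function field in one variable over $\Bbbk$, of degree $N(\tilde E)$ over $\Bbbk(\rho)$. Since $\sum_Rt_iv_i+\tau\rho$ is constant,
\begin{equation}\label{legendre}
-{\rm d}\log\tilde f=\sum_{i\in R}t_i\,{\rm d}v_i+\tau\,{\rm d}\rho .
\end{equation}
At a zero or pole of $\rho$, expand in Puiseux series over $\bar\Bbbk$, so that $\tilde f=c\rho^{-\alpha}(1+o(1))$ with $c\in\bar\Bbbk^*$ and $\alpha$ rational. The derivations $\partial/\partial v_i$ act on these series coefficientwise. By (\ref{legendre}), each $t_i$, $i\in R$, is finite at this place, and $\theta$ takes the value $\alpha$. Write $\tilde f=\tau g_1+g_0$, where $g_0,g_1$ are polynomials in $t_R$. Then $g_1=\rho\tilde f$ is finite as well. Consequently,
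\begin{equation}\label{ends}
\begin{array}{l}
\alpha\geq1\mbox{ at every pole of }\rho;\\
\mbox{at a zero of }\rho,\mbox{ we have }\alpha=1\mbox{ if and only if }g_1\neq0 .
\end{array}
\end{equation}

(i) By Lemma~\ref{lem:series}, $N(E)=[\tilde K(D):\Bbbk(D,\sigma)]$. This is the degree of the pole divisor of $A+D^2B$ over $\Bbbk(D)$. As $D$ is transcendental, poles of $A$ and $B$ cannot cancel.

Since $R$ is free and spans $\spn\tilde E$, the divisor $\tau=0$ is a place of $\tilde K/\Bbbk$ of degree $N(R)$. There $\rho$ is finite and nonzero, and $A=\rho+1/\tau$ has a pole. By (\ref{ends}), every pole of $\rho$ is a pole of $A$ of the same order. These contribute a further $N(\tilde E)$.

Suppose that $x_i\equiv c\,x_j$ modulo $y$. Up to a constant, $g_1$ is the determinant for the rows of $R$ modulo $y$, so $\partial_ig_1=c^2\partial_jg_1$. At a zero of $\rho$ with $\alpha=1$, we would have $\tau=\infty$ and $g_1\neq0$. Then $v_i=\partial_ig_1/g_1=c^2v_j$ in the residue field, which is impossible in $\Bbbk$. So $\alpha\neq1$ at the zeros of $\rho$, and $B$ has additional poles there.

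(ii) Now $\bar\Bbbk\tilde K$ is the function field of an irreducible curve over $\bar\Bbbk$. We claim that $A$ and $B$ generate it.

The subfield $L=\bar\Bbbk(\rho,\tau)$ is finite over $\bar\Bbbk(\rho)$, so it is stable under $\partial/\partial\rho$ and all $\partial/\partial v_i$. By (\ref{legendre}), $\partial t_i/\partial\rho=\partial\tau/\partial v_i\in L$. Hence $t_i$ differs from the average of its conjugates over $L$ by an element of $\bar\Bbbk$. Thus $L=\bar\Bbbk\tilde K$.

Next, $AB=1-\theta^{-2}$ and $\rho=A\theta/(\theta+1)$. If $L\neq\bar\Bbbk(A,B)$, the curve therefore has an involution
\[
\theta\mapsto-\theta,\qquad \rho\mapsto\rho\,\frac{\theta+1}{\theta-1}.
\]
It sends a pole of $\rho$ with $\theta=\alpha\geq1$ to a pole of $\rho$ with $\theta=-\alpha$. This contradicts (\ref{ends}) and proves the claim.

The solutions are thus the intersections of an irreducible plane curve of degree $N(E)\geq2$ with the line $A+\pi B=\sigma$, where $\pi=D^2$. Their group over $\bar\Bbbk(\pi,\sigma)$ is $\Sy_{N(E)}$. The only quadratic subfield of the splitting field ramifies along the dual curve, because a general tangent line is simply tangent. The dual curve is not a line, whereas $\sqrt\pi$ ramifies only along lines. So the group remains $\Sy_{N(E)}$ over $\bar\Bbbk(D,\sigma)$, and it is a subgroup of $G(E)$. \done

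\medskip
We use three standard facts (Oxley, 2011, Chapter~4). Any two rows of a connected list lie in a common circuit. Connected lists with a common row have a connected union. Deleting one row from a connected list of at least two rows preserves its span.

An {\it ear} of $E$ is a linearly independent set $Q$ such that $Y=E\setminus Q$ is connected and $Q$ is a circuit modulo $\spn Y$. Any two rows of an ear form a series pair. The next lemma collects elementary properties of minimally connected matroids (compare Murty, 1974) in the form that we need.

\begin{lemma}\label{lem:matroid}
Let $E$ be minimally connected of rank at least $2$, and let $C\subset E$ be connected with $|C|\geq2$.
\begin{itemize}
\item[(i)] $E$ is free and $C$ is minimally connected. If $\sum c_ix_ix_i'$ has its column space in $\spn C$, then $c_i=0$ for $i\notin C$.
\item[(ii)] If $C\neq E$, then $E$ has an ear that has at least two rows and is disjoint from $C$.
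\item[(iii)] If $E$ has rank at least $3$, all its circuits have at least four rows.
\end{itemize}
\end{lemma}

{\it Proof.} (i) For each $i$, the other rows split into two parts whose spans satisfy $V_1\oplus V_2=\spn E$. The row $x_i$ lies in neither span, while every connected set avoiding $x_i$ lies in one of them. Choose $u_1\perp V_1$ and $u_2\perp V_2$, neither orthogonal to $x_i$. The functional $U\mapsto u_1'Uu_2$ is nonzero at $x_ix_i'$, and it vanishes on symmetric matrices with column space in $V_1$ or in $V_2$. This gives freeness and the last assertion. For $i\in C$, the list $C\setminus\{i\}$ spans $x_i$, so it cannot be connected.

(ii) Let $Y\neq E$ be connected, and take a circuit that meets both $Y$ and its complement. Its part outside $Y$ is independent, but dependent modulo $\spn Y$. It therefore contains a circuit $Q$ modulo $\spn Y$. After rescaling, $\sum_Qx_i$ is a nonzero vector of $\spn Y$, so $Y\cup Q$ is connected. By (i), $|Q|\geq2$. Now take $Y$ maximal among the proper connected sets containing $C$.

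(iii) Freeness excludes circuits with two rows. If $Y$ were a circuit with three rows, construct $Q$ as above. Two rows of $Y$ are not proportional to $\sum_Qx_i$, and together with $Q$ they form a circuit. So $Y\cup Q$ is connected but not minimally connected, contrary to (i). \done

\medskip
For the rest of this subsection, $E$ is minimally connected of rank $d\geq3$. It is a circuit or has an ear, so it has a series pair. A circuit $C$ that contains one row of a series pair contains both, and reducing the pair turns $C$ into a circuit with one row fewer. By Lemma~\ref{lem:matroid}(i), any linear relation among the matrices of $\tilde E$ is supported on this reduced circuit. That circuit has at least three rows, so it is free. Hence $\tilde E$ is free.

We also need to reduce two disjoint series pairs $\{1,2\}$ and $\{3,4\}$. Let $y=x_1+x_2$ and $z=x_3+x_4$ be the new rows, with variables $\tau$ and $\zeta$. Let $R_0$ consist of the other rows, and put $\hat E=R_0\cup\{y,z\}$. Both $R_0\cup\{y\}$ and $R_0\cup\{z\}$ span the intersection of the two hyperplanes, so either pair is still a series pair after the other has been reduced. A circuit $C$ through $x_1$ and $x_3$ reduces to a circuit $\hat C$ through $y$ and $z$. As before, $\hat E$ is free unless $|\hat C|=2$, that is, unless $y$ and $z$ are proportional.

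\begin{lemma}\label{lem:irred}
For every series pair $\{3,4\}$ of $E$, the field $\C(v_i:i\neq3,4)$ is algebraically closed in $\C(t)$.
\end{lemma}

{\it Proof.} We use induction on $|E|$. If $E$ is a circuit, let $\{1,2\}$ be any two other rows. Otherwise, take $\{1,2\}$ in an ear $Q$ that is disjoint from a circuit through $\{3,4\}$, and put $Y=E\setminus Q$. Let $\hat K=\C(t_{R_0},\tau,\zeta)$ and $\Bbbk_0=\C(v_i:i\in R_0)$. The symbols $\rho,A,B,D,\sigma$ refer to the pair $\{1,2\}$.

{\it Step 1: $\Bbbk_0$ is algebraically closed in $\hat K$.} Setting $\tau=0$ leaves the free spanning list $R_0\cup\{z\}$. The valuation at $\tau=0$ is therefore trivial on $\Bbbk_0$, and the algebraic closure of $\Bbbk_0$ in $\hat K$ embeds in the residue field $\C(t_{R_0},\zeta)$. If $E$ is a circuit, then $R_0\cup\{z\}$ is a basis and this residue field is $\Bbbk_0(\zeta)$. Otherwise, $R_0\cup\{z\}$ is the reduction of $Y$ at $\{3,4\}$, together with independent rows that have $v_i=1/t_i$. The induction hypothesis for $Y$ then applies.

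{\it Step 2: $\rho$ and $\tau$ are algebraically independent over $\Bbbk_0$.} It suffices to show that the Jacobian of $(v_{R_0},\rho)$ with respect to $(t_{R_0},\zeta)$ is not identically zero. Let $\mathcal L=\spn\{x_ix_i':i\in R_0\}$. Up to sign, this Jacobian is the Gram determinant of these matrices times a number $\chi$. Here $\chi$ is the inner product (\ref{inner}) of the components of $yy'$ and $zz'$ orthogonal to $\mathcal L$.

Rescale the $q\geq2$ rows of $\hat C$ so that they sum to zero. Set their variables equal to $1$ and all other variables equal to $\epsilon$. Write $\spn\hat E=V\oplus W$ with $V=\spn\hat C$, and multiply the $W$ coordinates by $\epsilon^{-1/2}$. This does not change $\chi$.

As $\epsilon\to0$, the transformed $M$ tends to a positive definite block diagonal matrix. In the limit, the $VV$, $VW$ and $WW$ blocks of symmetric matrices are mutually orthogonal. The transformation scales these blocks by $1$, $\epsilon^{-1/2}$ and $\epsilon^{-1}$. So the transformed $\mathcal L$ tends to a direct sum of subspaces of the three blocks, whose $VV$ part consists of the elements of $\mathcal L$ with column space in $V$. By Lemma~\ref{lem:matroid}(i), that part is spanned by the $x_ix_i'$ with $i\in R_0\cap\hat C$.

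Hence $\chi$ tends to the corresponding number for $\hat C$ alone. For $\hat C$ we have $x_i'M^{-1}x_j=\delta_{ij}-1/q$. The Gram matrix is therefore $aI+bJ$, where $J$ is the matrix of ones, $a=1-2/q$ and $b=q^{-2}$. The limit of $\chi$ is $b$ if $q=2$, and $ab/(a+(q-2)b)$ if $q\geq3$. Both are positive.

{\it Step 3.} By Step 1, $\hat K$ is the function field of a geometrically irreducible surface over $\Bbbk_0$. Since $\rho$ and $\tau$ are algebraic over $\C(A,B)$, Step 2 shows that $(A,B)$ maps this surface dominantly to the plane. By Bertini's theorem (Jouanolou, 1983, Th\'eor\`eme~6.3), the preimage of a generic line under such a map is geometrically irreducible. For the line $A+D^2B=\sigma$, this says that $\Bbbk_0(D,\sigma)=\C(v_i:i\neq3,4)$ is algebraically closed in $\hat K(D)$. Finally, $\C(t)$ is purely transcendental over $\hat K(D)$ by Lemma~\ref{lem:series}. \done

\medskip
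Lemmas~\ref{lem:curve}(ii) and~\ref{lem:irred} give $G(E)=\Sy_{N(E)}$.

We prove the bound on $N(E)$ by induction on $d$. A circuit has $N(E)=2^d-d-1$ (Cox, Misra and Semnani, 2024, Theorem~2.13). This is at least $2d-2$, with equality only for $d=3$, which is the $2\times2$ layout. Otherwise, choose an ear $Q\supset\{1,2\}$ disjoint from some circuit. Then $Y=E\setminus Q$ is minimally connected of rank $d-|Q|+1\geq3$. Reduce the pair $\{1,2\}$. The list $R$ consists of $Y$ and independent rows, so $N(R)=N(Y)\geq4$.

We record one observation. For $i\in Y$, the ear $Q$ forms a circuit with some rows of $Y\setminus\{i\}$. This circuit lies on one side of any splitting of $E\setminus\{i\}$.

{\it Case 1: $|Q|\geq3$.} The list $\tilde E$ is $Y$ with a shorter ear, so it is connected. Deleting a row of that ear disconnects it, and by the observation so does deleting a row of $Y$. Lemma~\ref{lem:curve}(i) and induction give $N(E)\geq4+(2d-4)>2d-2$.

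{\it Case 2: $|Q|=2$.} Take a series pair $\{3,4\}$ in an ear disjoint from a circuit through $Q$. If $y$ and $z$ are proportional, then $x_3\equiv-x_4$ modulo $y$, and the inequality in Lemma~\ref{lem:curve}(i) is strict. If not, $\hat E$ is free, and Lemma~\ref{lem:curve}(i) applied to $\tilde E$ gives $N(\tilde E)\geq2$. Either way,
\[
N(E)\geq N(Y)+2\geq2d-2 .
\]

If equality holds, we are in Case 2, and by induction $Y$ is the $2\times m$ layout with $m=d-2$. By the observation, for each $i\in Y$ the vector $y$ lies in the span of one side of a splitting of $Y\setminus\{i\}$. By Lemma~\ref{lem:matroid}(iii), $y$ is not proportional to a row.

For $m\geq3$, it follows that $y$ lies in the span of any $m-1$ strata, so $y$ is proportional to $(0,\ldots,0,1)'$. For $m=2$, scale the four rows of $Y$ to sum to zero and write $y=\sum c_ix_i$. Each $c_i$ must equal another one, so $y$ is proportional to the sum of two rows, and we may take those two as a stratum. In both cases $Q$ is one more stratum.

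Conversely, the $2\times(d-1)$ layout has $N(E)\leq2d-2$ by Theorem~\ref{thm:layout}. \done

\subsection{Proof of Theorem~\ref{thm:beta}}

We prove the stronger statement that each problem has $\Al_N$ monodromy for the stated degree $N$. Lemma~\ref{lem:tower} then applies. A {\it flat} is the set of all rows of $X$ in some subspace. A {\it face} is a set $F$ of rows such that, for some $\beta_0$, we have $x_i'\beta_0=0$ on $F$ and $x_i'\beta_0<0$ off $F$.

\begin{lemma}\label{lem:transfer}
(i) If $X$ has $\Al_N$ monodromy under the Poisson model, it has $\Al_N$ monodromy under every standard $\nu$.

(ii) Under the Poisson model, $\Al_N$ monodromy passes from a face to $X$. Under the logit, probit and complementary log-log models, it passes from any flat to $X$.
\end{lemma}

{\it Proof.} (i) Choose $\beta_1$ such that $X\beta_1$ is the vector of ones, and apply the map $\beta\mapsto\eta^{(j)}\beta_1+\beta/\omega_j$ to the base point and the loops. By (\ref{tail}), the new weights divided by the constant $\nu(\eta^{(j)})$ converge uniformly to the Poisson weights. A constant factor only rescales $t$, so stability gives the result.

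(ii) Let $F$ be the face or flat, and let $V=\spn F$. Choose $\beta^*$ whose restriction to $V$ is the given regular point. By stability, we may assume that $(x_i\pm x_j)'\beta^*\neq0$ for $i\neq j$. Choose a general $\beta_0\perp V$, with $x_i'\beta_0<0$ off $F$ in the Poisson case. Put $\beta=\beta^*+T\beta_0$ and let $T\to\infty$.

Off $F$, all $v_i$ tend to infinity. From the tails of the four functions $\nu$, the ratio of two of them tends to $0$ or $\infty$ unless $x_i\equiv\pm x_j$ modulo $V$. In that case it tends to a limit in $[0,\infty]$ other than $1$.

Scan the rows off $F$ in increasing order of $v_i$, and keep a row when it is independent of $V$ and the rows already kept. Add the kept rows to the support, with $t_j=1/v_j$. This does not affect the conditions on $F$. Any other row off $F$ has the form $x_i=x_0+\sum c_jx_j$, where $x_0\in V$ and the sum is over earlier kept rows. Hence
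\[
x_i'M^{-1}x_i=O(1)+\sum_j c_j^2v_j .
\]
Either this is $o(v_i)$, or the sum is a single $v_j$ with $\lim v_j/v_i<1$. So $\beta$ is regular for large $T$. Lift the loops for $F$ linearly to loops based at $\beta$, and perturb them to avoid the zeros and poles of the added weights. They induce the same permutations. \done

\begin{lemma}\label{lem:poisson}
Let $m\geq3$, $0<\kappa<1$ and $b_j=\kappa a_j$. Then the polynomial (\ref{poly}) has Galois group $\Sy_{2m}$ over $\C(a_1,\ldots,a_m)$.
\end{lemma}

{\it Proof.} The leading coefficient of $P$ is constant, so the group of any separable specialization embeds in the group of $P$ as a permutation group.

Put $u_j=a_j/\rho$, $\psi(u)=(1-u)^{-1}+(1-\kappa u)^{-1}$ and $c=m-1-\sum_{j\neq3}\psi(u_j)$. The roots of $P$ satisfy $\psi(u_3)=c$. No root is independent of $a_3$, and $P$ is quadratic in $a_3$. A factorization of $P$ would therefore have two factors linear in $a_3$, and the discriminant in $a_3$ would be a square. Up to a square factor, this discriminant is
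\[
\Theta=(1-\kappa)^2(c-1)^2+4\kappa .
\]
Set $u_2=\kappa u_1$ and $u_j=0$ for $j\geq4$. Then $c$ is a real rational function of $u_1$ of degree three, with a finite real value at infinity. It takes the value $1+2\sqrt{-\kappa}/(1-\kappa)$ with odd multiplicity at some finite point. So $\Theta$ is not a square, and $P$ is irreducible.

Under the specialization $a_2=\kappa a_1$, we have $P=(\rho-\kappa a_1)P_1$, and the same argument shows that $P_1$ is irreducible. The group is thus doubly transitive. It remains to find a transposition.

Put $a_1=1$, $a_2=1+\epsilon$ and $\kappa a_3=1+\alpha\epsilon$, give the other $a_j$ general positive values, and work over $\C(\alpha)((\epsilon))$. At $\epsilon=0$, the bracket in (\ref{poly}) has only simple zeros: one is negative, and one lies between each two consecutive poles. Besides these, $P$ has a simple root at $\kappa$ and a double root at $1$. The $2m-2$ simple roots lift to the base field by Hensel's lemma. The other two roots are $1+\epsilon y+\cdots$, where
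\[
3y^2-2(1+\alpha)y+\alpha=0 .
\]
This quadratic is irreducible over $\C(\alpha)$, so the specialized group is generated by a transposition. \done

\medskip
{\it Proof of part (i).} Two levels of the added factor determine a face. By Lemma~\ref{lem:transfer}, we may therefore assume the Poisson model with rows $(u',\pm1)$ and $\eta=u'\gamma\pm\delta$, where $u$ runs over a finite spanning subset of $\R^m$.

First let $\delta=0$ and $\gamma=T\gamma_0$, where the numbers $u'\gamma_0$ are distinct. Write $v(u)=e^{-u'\gamma}$. Select a basis $u_1,\ldots,u_m$ greedily in increasing order of $v(u)$. There is a unique $\xi\in(0,v(u_1))$ with
\[
\sum_j\frac1{v(u_j)-\xi}=\frac1\xi .
\]
Give each of the rows $(u_j',\pm1)$ the value $t=1/[2(v(u_j)-\xi)]$. Then $M$ is block diagonal, and for $u=\sum c_ju_j$ and real $x$,
\begin{equation}\label{prism}
(u',x)M^{-1}(u',x)'=\sum_jc_j^2\,(v(u_j)-\xi)+\xi x^2 .
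\end{equation}
This equals $v(u_j)$ on the $2m$ chosen rows. For any other $u$, only earlier basis vectors occur in the sum, so it is $o(v(u))$ as $T\to\infty$. For large $T$ we obtain a regular point whose support is a $2\times m$ layout.

The point stays regular for a small fixed $\delta\neq0$. Then $v_j^\pm$ and $a_j$ are constant multiples of $e^{-u_j'\gamma}$, and $b_j=\kappa a_j$ with $\kappa=\tanh^2(\delta/2)$. By Theorem~\ref{thm:layout}, $t$ and $\rho$ generate the same field over $\C(a)$. The $u_j'\gamma$ are coordinates for $\gamma$, so Lemmas~\ref{lem:poisson} and~\ref{lem:log} give $\Al_{2m}$ monodromy.

\medskip
{\it Proof of part (ii).} Again assume the Poisson model. Let $\sum c_ix_i=0$ be the relation among the rows. The intercept gives $\sum c_i=0$, so we may suppose that $c_1>0>c_2$. Replace $x_i$ by $c_ix_i$. Then $v_i=c_i^2e^{-\eta_i}$, subject only to $\sum c_i\eta_i=0$. In the variables $s_i=1/t_i$, the determinant is proportional to $(\sum s_j)/\prod s_j$, and the equations become
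\[
v_i=s_i-\frac{s_i^2}{s_1+\cdots+s_n}.
\]
At $s_1=s_2=0$ they reduce to $v_1=v_2=0$ and the equations of a circuit with $n-2$ rows. The Jacobian there is block triangular, with an identity block and the Jacobian of the smaller circuit.

By Theorem~\ref{thm:galois} and Lemma~\ref{lem:log}, the smaller circuit has $\Al_N$ monodromy in the free variables $\eta_3,\ldots,\eta_n$, with $N=2^{n-3}-n+2$. Along its loops put $\eta_1=T$, and determine $\eta_2$ from the constraint. As $T\to\infty$, both $v_1$ and $v_2$ tend to zero uniformly. By the implicit function theorem, the $N$ solutions and their permutations persist. Moreover $s_i=v_i(1+o(1))$ for $i=1,2$. So $s_1$ and $s_2$ are nonzero along the loops and positive for the optimal solution at the base point.

\medskip
{\it Proof of part (iii).} By part (ii) and Lemma~\ref{lem:transfer}(ii), it is enough to find a flat of $\{0,1\}^k$ that is a circuit with $n=2m\geq8$ rows. Fixing one factor if necessary, assume $k=2m+2$.

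For ${\bf a},{\bf b}\in\mathbb Z^2$, join ${\bf a}$ to ${\bf b}+(\frac12,\frac12)$ when ${\bf a}-{\bf b}\in\{0,1\}^2$. This graph is a rotated square lattice. In it, the boundary of a $2\times(m-2)$ rectangle is a cycle of length $2m$ without chords. Denote its vertices by ${\bf a}_i$ and ${\bf b}_j+(\frac12,\frac12)$, $1\leq i,j\leq m$. Split the $k$ coordinates into $y,\tilde y\in\{0,1\}^m$ and $z\in\{0,1\}^2$, and impose
\[
\sum_iy_i=1,\qquad\sum_j\tilde y_j=1,\qquad z=\sum_iy_i{\bf a}_i-\sum_j\tilde y_j{\bf b}_j .
\]
The solutions are $(e_i,e_j,{\bf a}_i-{\bf b}_j)$, where $ij$ runs over the edges of the cycle. Their rows satisfy the same linear relations as the edge incidence vectors of an even cycle, so they form a circuit. \done

\subsection{Proof of Theorem~\ref{thm:hier}}

A saturated model has the uniform allocation. Suppose next that the only minimal omitted interaction is a pair of two-level factors. Then the model is a direct sum of $2^2$ main-effects models, one for each setting of the other factors. Conditions (\ref{kkt}) separate, and Section~\ref{sec:layout} with $m=2$ solves each summand by radicals.

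For the other models, by Lemma~\ref{lem:transfer} it suffices to reach a case of Theorem~\ref{thm:beta}(i) or (ii) by passing to faces. Restricting the levels of some factors gives a face, because indicators of levels belong to the model. In each case below we fix all factors that are not mentioned.
\begin{itemize}
\item[(1)] Some minimal omitted interaction has $q\geq3$ factors. Keep two levels of each. This gives a circuit with $2^q\geq8$ rows, and part (ii) applies.
\item[(2)] Some omitted pair contains a factor with at least three levels. This gives the $2\times3$ layout, and part (i) applies.
\item[(3)] Two omitted pairs share a factor. Keep two levels of each of the three factors. The shared factor enters additively, and part (i) applies with $m=3$ or $m=4$.
\item[(4)] None of the above holds. Then there are two disjoint omitted pairs of two-level factors, say $\{1,3\}$ and $\{2,4\}$, and the other four pairs among these factors belong to $\Delta$. The settings at which factors $1$ and $2$ agree form a face. On it the model is the $2^3$ model with all two-factor interactions, which is case (1).
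\end{itemize}
Each case gives $\Al_N$ monodromy with $N\geq6$. \done

\subsection{Proof of Theorem~\ref{thm:box}}

After an affine change, the factors are $x\in[-1,1]$ and $z\in[0,1]^{k-1}$. Begin with the Poisson model at $\eta=-3s/2$, where $s=\sum z_j$. Use the design of (\ref{prism}) on the $2k$ vertices with $x=\pm1$ and $z\in\{0,e_1,\ldots,e_{k-1}\}$. Here $0<\xi<1$, and the slack in the equivalence theorem is
\[
\Lambda(x,z)=e^{3s/2}-(1-\xi)(1-s)^2-(e^{3/2}-\xi)\sum_j z_j^2-\xi x^2 .
\]

First, $\Lambda$ has a strictly positive inward derivative in every coordinate at each of the $2k$ vertices. In $x$ this derivative is $2\xi$. At $z=0$ it is $\frac32+2(1-\xi)$ in each $z_j$. At $z=e_j$ it is $\frac12e^{3/2}-2\xi>0$ in $z_j$, and $\frac32e^{3/2}$ in the other $z_i$.

Second, $\Lambda>0$ at all other points of the box. For $s\leq1$ we have $\sum z_j^2\leq s^2$, so
\[
\Lambda\geq g(s)=e^{3s/2}-(1-\xi)(1-s)^2-(e^{3/2}-\xi)s^2-\xi .
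\]
The third derivative of $g$ is positive, so $g$ has at most three zeros. Two of them are $0$ and $1$. The third exceeds $1$, since $g$ is decreasing at $1$ and tends to infinity. As $g$ is increasing at $0$, it is positive on $(0,1)$. For $s\in\{0,1\}$, the equality $\Lambda=0$ forces $(x,z)$ to be one of the $2k$ vertices. For $s=1+y>1$ we have $\sum z_j^2\leq1+y^2$, and so
\[
\Lambda\geq e^{3/2}\big(e^{3y/2}-1-2y^2\big)\geq e^{3/2}\,y\Big(\frac32-\frac78y+\frac9{16}y^2\Big)>0 .
\]

These two properties persist under $C^1$-small perturbations of $\Lambda$ that keep it zero at the $2k$ vertices. Re-solving (\ref{kkt}) on those vertices after a small change of $\beta$ is such a perturbation. So is passing to a standard $\nu$ as in Lemma~\ref{lem:transfer}(i), for large $j$ and up to a constant factor. The proof of Theorem~\ref{thm:beta}(i) gives Poisson points with $\Al_{2k}$ monodromy arbitrarily close to our starting point. Choose one, and transfer it to $\nu$.

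Near the resulting $\beta$, the design on the $2k$ vertices is optimal over the whole box. It is unique, because $\Lambda$ has no other zeros and the $2k$ rows are free. Lemma~\ref{lem:tower} completes the proof. \done

\end{document}
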